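# Truncation and the Curse of Dimensionality for the Regression Slope: A Classification of Analytic Error Laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonparametric truncated regression with a known, positive, analytic error density whose derivatives satisfy an integrability condition. The location and scale functions have compact range and Hölder smoothness $s$ and $t$. The design density on $[0,1]^d$ is unknown but bounded above and below. Our main target is the slope of the best linear approximation to the location function. It can be estimated uniformly at the root-$n$ rate if and only if $\kappa\ge d/2$, where $\kappa$ is the least weighted order of a polynomial Stein identity for the error law. The curse of dimensionality therefore occurs exactly when the error density solves a linear differential equation with polynomial coefficients. Normal and Student errors suffer from it, while logistic and Gumbel errors never do. Below the threshold the minimax exponent is $\kappa/d$, except for normal errors with $t>2s$, where we only bracket it. For centred errors, the slope in the population before truncation is root-$n$ estimable for all $s,t>0$ and all $d$.

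**Key words:** Nonparametric Truncated Regression, Minimax Lower Bound, Stein Identity.
**JEL Classification:** C14, C24

## 1 Introduction

This paper asks how accurately an average effect can be estimated when the dependent variable is observed only above a known threshold. The question arises, for example, when efficiency scores are regressed on characteristics of firms. The usual summary is a slope. For a nonlinear regression function $f$, its natural version is
$$\beta=\operatorname{Var}(X)^{-1}\operatorname{Cov}(X,f(X)).$$
With one regressor, this is a weighted average of the marginal effects $f'(x)$ (Yitzhaki, 1996). Without truncation, and with centred errors of finite variance, least squares estimates $\beta$ at the root-$n$ rate with no smoothness assumption.

Park, Simar and Zelenyuk (2006) studied truncated regression with a known error family, an unknown $f$ and an unknown shape parameter $\tau$. They stated that a constant $\tau$ can be estimated at the root-$n$ rate, free of the curse of dimensionality. For a functional $\tau$, they showed that the lower of the two fitted polynomial degrees governs the bias of local likelihood. Their rates are the same for all regular error families. We take $\tau$ to be a scale and determine how far root-$n$ estimation extends, uniformly over Hölder classes, for the analytic error laws specified in Section 6.1.

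First, we find the exact root-$n$ threshold for the average of any analytic function of $(f(X),\tau(X))$. Second, we find the minimax exponent below that threshold when the design density is unknown, apart from normal errors with a scale more than twice as smooth as $f$. Third, we show that truncation creates a curse of dimensionality for $\beta$ precisely when the error density is *holonomic*, that is, solves a nontrivial homogeneous linear differential equation with polynomial coefficients. Fourth, for centred errors the curse disappears if the slope is defined in the population before truncation.

Lewbel and Linton (2002) and Chen *et al.* (2018) estimated truncated regression functions with an unknown error law. We know of no earlier minimax theory for the targets considered here. Our estimator builds on the higher-order orthogonal estimating functions of Waterman and Lindsay (1996), Mackey *et al.* (2018) and Bonhomme *et al.* (2026). The last paper covers averages of nuisance parameters when a Gram matrix of likelihood derivatives is invertible. We determine when this fails under truncation, and what the failure costs every estimator. Mackey *et al.* found a Gaussian obstruction in the partially linear model, and Ho and Nguyen (2016) traced slow rates in finite mixtures to differential identities. Azmoodeh *et al.* (2022) connected polynomial Stein operators with holonomic functions.

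The closest lower bounds concern variance estimation without truncation (Wang *et al.*, 2008; Shen *et al.*, 2020). For a constant variance, a rough design and $d>4s$, Aronow and Lopatto (2026) obtained the exponents $4s/(4s+d)$ for $s\le1$ and $2(s+1)/(d+4)$ for $s>1$. Their error laws may vary with $x$, whereas ours is fixed and known. Even so, our exponent for $\beta$ with normal errors and $t\le2s$ is $2s/d$, which is smaller. Like them, we place a joint prior on the design and the regression function. The importance of design roughness was already stressed by Robins *et al.* (2008).

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 works out examples, and Section 5 concludes. Conditions and proofs are collected in Section 6.

## 2 Model and Estimation

### 2.1 The Model

Let $\varepsilon$ have known distribution $G$ and density $g$, and let $c$ be the truncation point. For $\theta=(\nu,\omega)\in\mathbb R\times(0,\infty)$, put
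$$g_\theta(y)=\frac1\omega g\Big(\frac{y-\nu}\omega\Big),\qquad S(\theta)=\int_c^\infty g_\theta(y)\,dy,\qquad p_\theta(y)=\frac{g_\theta(y)}{S(\theta)}I(y\ge c).$$
The data are $n$ independent copies of $(X,Y)$. The regressor has density $\pi$ on $[0,1]^d$. Given $X=x$, the response has density $p_{\theta(x)}$, where $\theta(x)=(f(x),\tau(x))$ lies in a compact rectangle $\Theta$. The functions $f$ and $\tau$ have smoothness $s>0$ and $t>0$. Condition (A3) defines the resulting class $\mathcal P$.

For known functions $a$ and $H$, consider
$$T=E\big[a(X)H(\theta(X))\big],\qquad R_n=\inf_{\hat T}\sup_{\mathcal P}\big\{E(\hat T-T)^2\big\}^{1/2}.$$
We call $T$ *root-$n$ estimable* if $R_n=O(n^{-1/2})$. The slope $\beta$ is built from such averages with $H(\theta)=\nu$. Before truncation, the regressor has density proportional to $\pi(x)/S(\theta(x))$. We write $\beta^*$ for the slope computed under that density.

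### 2.2 The Order of an Error Law

Write $D=d/dz$. For a pair $\gamma=(i,j)$ of nonnegative integers, let $|\gamma|=i+j$, $\partial^\gamma=\partial_\nu^i\partial_\omega^j$ and $h_\gamma=(-D)^{i+j}(z^jg)$. Differentiating $E\varphi(\nu+\omega\varepsilon)$ for $\varphi\in C_c^\infty$ and integrating by parts gives
$$\partial^\gamma g_\theta(y)=\omega^{-1-|\gamma|}h_\gamma\big((y-\nu)/\omega\big).\tag{2.1}$$

A *relation* is a nonzero, finitely supported real array $\lambda$ with $\sum_\gamma\lambda_\gamma h_\gamma=0$. Equivalently, it is a Stein identity
$$\sum_{i,j}\lambda_{ij}E\big[\varepsilon^j\varphi^{(i+j)}(\varepsilon)\big]=0\qquad\text{for all }\varphi\in C_c^\infty.\tag{2.2}$$
By (2.1), the operator $L_\lambda=\sum_\gamma\lambda_\gamma\omega^{|\gamma|}\partial^\gamma$ annihilates $g_\theta(y)$.

Give $\gamma$ the weight $\langle\gamma\rangle=is+jt$. If $G$ is normal, replace $t$ in this weight by $t\wedge2s$. Put $\operatorname{ord}\lambda=\max\{\langle\gamma\rangle:\lambda_\gamma\ne0\}$ and
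$$\kappa=\min_\lambda\operatorname{ord}\lambda,\qquad \kappa_H=\min\{\operatorname{ord}\lambda:L_\lambda(HS)\not\equiv0\}.$$
Both minima are over relations, and $\min\emptyset=\infty$. Clearly $\kappa_H\ge\kappa$.

### 2.3 The Estimator

If $G$ is normal, first replace $t$ by $t\wedge s$. After an increase in the Hölder constant this enlarges $\mathcal P$, and by Lemma 6.1 it leaves $\kappa_H$ unchanged. That lemma now gives $\kappa>\bar s:=s\vee t$ for every $G$. Fix
$$k=\kappa_H\wedge(d/2)\qquad\text{and a finite }k_0\in(\bar s,\kappa].$$

Lemma 6.2 constructs a bounded function $\psi^H(y;\vartheta)$ whose mean under $p_\theta$ agrees with $H(\theta)$ up to terms of weight $k$ in $\theta-\vartheta$. Applied to the two coordinates of $\theta$, with $k_0$ in place of $k$, it gives an $\mathbb R^2$-valued function $\psi^\theta$. For either function define
$$\Psi_b(y;v_1,\dots,v_M)=\sum_{r=0}^M\frac1{r!}\binom Mr^{-1}\sum_{l_1<\dots<l_r}D_\vartheta^r\psi(y;b)[v_{l_1}-b,\dots,v_{l_r}-b].\tag{2.3}$$
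This is the *polar form* of the degree-$M$ Taylor polynomial of $\psi(y;\cdot)$ at $b$. It is the unique symmetric function, affine in each $v_l$, that equals the polynomial on the diagonal (Ramshaw, 1989). Substituting independent estimates into a Taylor expansion is a known way to reduce bias; see Koltchinskii and Li (2023).

The integers $M$ and $J$ are chosen in Section 6.3 and do not depend on $n$. For convenience, suppose there are two samples of size $n$.

**Pilot.** Divide $[0,1]^d$ into cubes of side $1/\lceil n^{1/(2d)}\rceil$. On each cube, let $b(x)\in\Theta$ minimize the Kolmogorov distance between $p_b$ and the empirical law of the first-sample responses there. The remaining steps use the second sample.

**Partition.** Choose disjoint small balls $U_1,\dots,U_N\subset(0,1)^d$ around a unisolvent set for polynomials of degree at most $\lceil\bar s\rceil$. Take them so small that interpolation at one point from each ball is uniformly bounded. Call a dyadic cube *full* if each of its $N$ rescaled balls contains at least $1+M+\dots+M^J$ design points. If the unit cube is not full, set $\hat T=0$. Otherwise, starting from it, split a cube whenever all its children are full and have volume at least $1/n$. Call the final cubes *leaves*.

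**Local fits.** In a leaf, a fit of level $0$ is the function $b$. For a fit of level $r+1$, take one observation $(X_l,Y_l)$ from each ball and $M$ fits $\hat\vartheta_1,\dots,\hat\vartheta_M$ of level $r$, with no observation used twice. The new fit is the polynomial that interpolates
$$\Psi^\theta_{b(X_l)}\big(Y_l;\hat\vartheta_1(X_l),\dots,\hat\vartheta_M(X_l)\big)$$
at the $N$ points $X_l$.

**Average.** For each observation $i$, take $M$ fits of level $J$ in its leaf, based on disjoint sets of observations that exclude $i$. Fullness makes this possible. All selections depend only on the design. Set
$$Z_i=\Psi^H_{b(X_i)}\big(Y_i;\hat\vartheta_1(X_i),\dots,\hat\vartheta_M(X_i)\big),\qquad \hat T=\frac1n\sum_{i=1}^na(X_i)Z_i.\tag{2.4}$$

## 3 Theoretical Properties

All bounds hold for sufficiently large $n$, with positive constants that do not depend on $n$.

### 3.1 Constant Shape Parameter Case

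**Theorem 3.1.** *Assume (A1)–(A3), and restrict $\tau$ to be constant. Then $\tau$ is root-$n$ estimable if and only if $G$ is not normal or $s\ge d/4$. For normal $G$ and $s<d/4$, its minimax risk is at least $c_0n^{-4s/(4s+d)}$, even under a known uniform design.*

Read as a uniform statement, the root-$n$ claim of Park *et al.* (2006) thus needs a restriction on dimension for the normal law, which is the one used in their simulations. The theorem is a by-product of the results below.

### 3.2 Functional Shape Parameter Case

**Theorem 3.2.** *Assume (A1)–(A4).*

(i) *The estimator (2.4) has root mean squared error at most $Cn^{-\min(1/2,\,\kappa_H/d)}$, uniformly over $\mathcal P$.*

(ii) *Suppose $\kappa_H<d/2$, and either $G$ is not normal or $t\le2s$. Then $R_n\ge c_\epsilon n^{-\kappa_H/d-\epsilon}$ for every $\epsilon>0$.*

(iii) *Suppose $\kappa_H<d/2$ and $G$ is normal. Then $\kappa_H=2s$ and $R_n\ge c_0n^{-4s/(4s+d)}$ for every $t$, even under a known uniform design.*

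*In particular, $T$ is root-$n$ estimable if and only if $\kappa_H\ge d/2$.*

The next theorem isolates the effect of truncation, which enters $\kappa_H$ through the factor $S$.

**Theorem 3.3.** *Assume (A1)–(A2).*

(i) *For $H(\theta)=\nu$ we have $\kappa_H=\kappa$. This number is finite if and only if $g$ is holonomic.*

(ii) *We have $\kappa_{1/S}=\infty$. If $E|\varepsilon|<\infty$ and $E\varepsilon=0$, then also $\kappa_{\nu/S}=\infty$.*

(iii) *If $G$ is normal, an analytic weight $w(\theta)$ satisfies $\kappa_w=\kappa_{\nu w}=\infty$ only if it is a constant multiple of $1/S$.*

**Corollary 3.4.** *Assume (A1)–(A3). The risk bounds and the criterion of Theorem 3.2 hold for $\beta$, with $\kappa$ in place of $\kappa_H$. Thus $\beta$ is root-$n$ estimable for all $s,t>0$ and all $d$ if and only if $g$ is not holonomic. If the errors are integrable and centred, $\beta^*$ is root-$n$ estimable for all $s,t>0$ and all $d$.*

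The exponents do not depend on $\Theta$, so an arbitrarily small fixed amount of truncation produces the curse. Also, Lemma 6.1 gives $\kappa>s\vee t$ for non-normal errors. For such errors, enough smoothness in either function secures the root-$n$ rate, however rough the other is.

## 4 Examples

The following laws satisfy (A1)–(A2). The last column takes $s=t=2$, the smoothness associated with local linear fitting.

| Error law | $\kappa$ | $\beta$ is root-$n$ estimable for |
|---|---|---|
| Logistic, hyperbolic secant, Gumbel | $\infty$ | all $d$ |
| Normal | $2s$ | $d\le8$ |
| $g\propto e^{-P}$, $P$ a polynomial of degree $2m\ge4$ | $\max\{2ms,(2m-1)t\}$ | $d\le8m$ |
| Student, including Cauchy | $2\max(s,t)$ | $d\le8$ |

### 4.1 Example 1. Laws without a Relation

A holonomic function continues analytically along every path that avoids a certain finite set. The logistic and hyperbolic secant densities have infinitely many complex poles, so they are not holonomic. For the Gumbel density, $g^{(r)}/g$ is a polynomial of degree $r$ in $e^{-z}$. These functions are linearly independent over the polynomials in $z$.

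### 4.2 Example 2. Exponentials of Polynomials

Let $g\propto e^{-P}$ with $\deg P=2m\ge2$. The identity $D^{2m-1}(g'+P'g)=0$ is a relation of order $\max\{2ms,(2m-1)t\}$.

Conversely, $h_{ij}/g$ is a polynomial of exact degree $(2m-1)i+2mj$. In any relation, two indices $(i,j)$ and $(i',j')$ with $i>i'$ must share the top degree. Then $(2m-1)(i-i')=2m(j'-j)$, which forces $i\ge2m$ and $j'\ge2m-1$. The order above is therefore minimal. The case $m=1$ is the normal law.

### 4.3 Example 3. Student Errors

With $m$ degrees of freedom, $((m+z^2)g)'+(m-1)zg=0$. Differentiating gives $mh_{20}+h_{02}-(m-1)h_{01}=0$, a relation of order $2\max(s,t)$.

Since $h_{ij}$ has parity $(-1)^i$, a relation involving only $i\le1$ would yield one with a single value of $i$. Lemma 6.1(b) excludes this. A relation involving only $j\le1$ is a differential equation with real coefficients of degree at most one. It has no singular point in the upper half-plane, although $g$ has a singularity there. Hence $\kappa\ge2s$ and $\kappa\ge2t$.

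## 5 Concluding Remarks

Normal and logistic errors give the same rates for local likelihood, but they can give different minimax rates for the slope. The population over which one averages also matters. For normal errors, inverse probability weighting is the only analytic weighting that makes both the weighted average of $f$ and its normalizing constant root-$n$ estimable in every dimension.

Two gaps remain below the root-$n$ threshold. Theorem 3.2(ii) determines the exponent but not possible subpolynomial factors. For normal errors with $t>2s$, we only place the exponent between $2s/d$ and $4s/(4s+d)$. In addition, the estimator uses the smoothness indices and its constants may be very large. We make no claim about its behavior in small samples.

## 6 Regularity Conditions and Proof of Theorems

### 6.1 Regularity Conditions

**(A1)** The density $g$ is positive and real analytic on $\mathbb R$. If $G$ is normal, it is taken to be standard normal.

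**(A2)** $z^jg^{(r)}(z)$ is integrable whenever $0\le j\le r$.

**(A3)** $\Theta\subset\mathbb R\times(0,\infty)$ is a compact rectangle with nonempty interior, and $C_0>0$ is fixed. The class $\mathcal P$ consists of all $(\pi,f,\tau)$ with $1/2\le\pi\le2$, $\theta(x)\in\Theta$, $f\in\Sigma(s)$ and $\tau\in\Sigma(t)$. Here $\Sigma(s)$ contains the functions whose derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by $C_0$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $C_0$.

**(A4)** The function $a$ is continuous on $[0,1]^d$ and not identically zero, and $H$ is real analytic on $\mathbb R\times(0,\infty)$.

By (A2), each $h_\gamma$ is integrable. Formula (2.1) and Taylor's formula with integral remainder then show that $\theta\mapsto g_\theta$ and $\theta\mapsto p_\theta$ are infinitely differentiable as maps into $L^1$. Consequently $L_\lambda S=0$ for every relation.

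### 6.2 Relations and Proof of Theorem 3.3

Put $\mathcal D=\omega\partial_\nu^2-\partial_\omega$.

**Lemma 6.1.**

(a) *Every relation has $\lambda_{00}=0$. For integrable centred errors, it also has $\lambda_{10}=0$.*

(b) *No relation is supported on a single value of $i$.*

(c) *If $G$ is not normal, then $\kappa>s\vee t$.*

(d) *If $G$ is normal, then $\kappa=2s$. Moreover, $\kappa_H=\infty$ if $\mathcal D(HS)\equiv0$, and $\kappa_H=2s$ otherwise.*

*Proof.* (a) Integrating $L_\lambda g_\theta=0$ over $\mathbb R$ gives $\lambda_{00}=L_\lambda1=0$. Next take $\varphi(z)=z\chi(z/R)$ in (2.2), where $\chi\in C_c^\infty$ equals one near zero. For $R\ge1$ we have $|z^j\varphi^{(i+j)}(z)|\le C(1+|z|)$. Dominated convergence gives $\lambda_{10}+\lambda_{01}E\varepsilon=0$.

(b) Let $\mathcal E=zD$, so that $D^jz^j=(\mathcal E+1)\cdots(\mathcal E+j)$ as operators. Such a relation reads $D^iP(\mathcal E)g=0$ for a nonzero polynomial $P$. If $g=\sum g_mz^m$ near zero, then $P(m)g_m=0$ for $m\ge i$. By analyticity $g$ is a polynomial on $\mathbb R$, which is impossible.

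(c) Suppose $\operatorname{ord}\lambda\le t$. The only possible index with $j\ge1$ is $(0,1)$. Let $\hat g$ be the characteristic function. It is differentiable away from zero, because $g_\theta$ is $L^1$-differentiable in $\omega$. Taking Fourier transforms gives
$$\lambda_{01}\xi\hat g'(\xi)+P(\xi)\hat g(\xi)=0\qquad(\xi\ne0),$$
where $P$ is a polynomial with $P(0)=0$. If $\lambda_{01}=0$, then $P=0$ and so $\lambda=0$. Otherwise $\hat g$ is the exponential of a polynomial. By the theorem of Marcinkiewicz (1939), a characteristic function has this form only if the polynomial has degree at most two. Thus $G$ is normal.

Suppose instead that $\operatorname{ord}\lambda\le s$. The only possible index with $i\ge1$ is $(1,0)$, and it occurs by (b). Hence $g'=P(\mathcal E)g$, or $(m+1)g_{m+1}=P(m)g_m$. Since $g$ is not a polynomial, no $g_m$ vanishes, and convergence of the series forces $\deg P\le1$. Thus $(1-b_1z)g'=b_0g$. If $b_1\ne0$, evaluation at $1/b_1$ gives $b_0=0$, so $g$ is constant. If $b_1=0$, then $g$ is an exponential. Neither is integrable on $\mathbb R$.

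(d) Section 4.2 gives $\kappa=2s$. It is attained by the relation $h_{20}-h_{01}=0$, whose operator is $\omega\mathcal D$. On solutions of $\mathcal Du=0$ we can eliminate all derivatives in $\omega$, writing $L_\lambda u=\sum_rb_r(\omega)\partial_\nu^ru$ with coefficients that do not depend on $u$. Take $u=g_\theta(y)$. Linear independence of the derivatives of $g$ shows that every $b_r$ vanishes. Hence every relation annihilates every solution. ∎

*Proof of Theorem 3.3.* (i) A relation is a nontrivial differential equation with polynomial coefficients. Conversely, any such equation can be written as $\sum b_{rj}D^r(z^jg)=0$. Applying a high power of $D$ turns it into a relation. Thus $\kappa<\infty$ exactly when $g$ is holonomic.

Suppose $\kappa<\kappa_\nu$. Let $V$ be the vector space formed by zero and the relations of order at most $\kappa$. For $\lambda\in V$, Leibniz's rule and $L_\lambda S=0$ give
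$$0=L_\lambda(\nu S)=\sum_{i\ge1,\,j}i\lambda_{ij}\,\omega^{i+j}\partial_\nu^{i-1}\partial_\omega^jS.$$
Differentiate twice in $\nu$, and use $\partial_\nu S=g_\theta(c)$ and (2.1). This gives
$$\sum_{i,j}i\lambda_{ij}\,h_{ij}\big((c-\nu)/\omega\big)=0\qquad\text{for all }\theta.$$
So $V$ is closed under $(\lambda_{ij})\mapsto(i\lambda_{ij})$, and hence under multiplication by any polynomial in $i$. Since $V\ne\{0\}$, it contains a relation supported on one value of $i$. This contradicts Lemma 6.1(b).

(ii) By Lemma 6.1(a), $L_\lambda1=0$, and for centred errors $L_\lambda\nu=\lambda_{10}\omega=0$.

(iii) Put $u=wS$. Lemma 6.1(d) gives $\mathcal Du=0$ and $0=\mathcal D(\nu u)=2\omega\partial_\nu u$. Then $\partial_\omega u=0$ as well, so $u$ is constant. ∎

### 6.3 Proof of Theorem 3.2(i)

For $v=(v^{(1)},v^{(2)})$, write $\|v\|=\max(|v^{(1)}|^{1/s},|v^{(2)}|^{1/t})$.

**Lemma 6.2.** *Let $0<k\le\kappa_H$ be finite, $\mathcal I=\{\gamma:\langle\gamma\rangle<k\}$, and $M>m\ge\max_{\mathcal I}|\gamma|$. There is a function $\psi(y;\vartheta)$, bounded together with each $\vartheta$-derivative for $\vartheta\in\Theta$, with the following property. If $b,\theta\in\Theta$ and $\max_l\|v_l-\theta\|\le e\le C_1$, then*
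$$\Big|\int\Psi_b(y;v_1,\dots,v_M)p_\theta(y)\,dy-H(\theta)\Big|\le C\big(e^k+|b-\theta|^{M-m}\big),\tag{6.1}$$
*where $C$ may depend on $C_1$ and $M$.*

*Proof.* Choose $\mathcal I_0\subset\mathcal I$ indexing a basis of the span of $\{h_\gamma:\gamma\in\mathcal I\}$. By analyticity, the functions $\partial^\gamma g_\vartheta$, $\gamma\in\mathcal I_0$, are independent on $[c,c+1]$ for every $\vartheta$. Inverting their Gram matrix gives a linear combination $\psi(\cdot;\vartheta)$ of their restrictions to that interval, with smooth coefficients, such that
$$\int\psi(y;\vartheta)\,\partial^\gamma g_\vartheta(y)\,dy=\partial^\gamma(HS)(\vartheta)\tag{6.2}$$
for $\gamma\in\mathcal I_0$. Every other index in $\mathcal I$ is linked to $\mathcal I_0$ by a relation of order less than $\kappa_H$. That relation annihilates both $g_\vartheta$ and $HS$, so (6.2) holds throughout $\mathcal I$.

Put $\Delta(\theta,\vartheta)=\int\psi(y;\vartheta)p_\theta(y)\,dy-H(\theta)$. By (6.2), the $\theta$-derivatives of $S(\theta)\Delta(\theta,\vartheta)$ indexed by $\mathcal I$ vanish on the diagonal. The set $\mathcal I$ is closed under lowering indices, so the same holds for $\Delta$. Expanding $\partial_\vartheta^\gamma=\{(\partial_\theta+\partial_\vartheta)-\partial_\theta\}^\gamma$, where the first operator is tangent to the diagonal, we also obtain
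$$\partial_\vartheta^\gamma\Delta(\theta,\vartheta)\big|_{\vartheta=\theta}=0,\qquad\gamma\in\mathcal I.\tag{6.3}$$

Let $P$ be the degree-$M$ Taylor polynomial of $\Delta(\theta,\cdot)$ at $b$. The difference in (6.1) is the polar form of $P$. By uniqueness, we may compute it from (2.3) applied to $P$ with centre $\theta$. For $\gamma\in\mathcal I$, Taylor's theorem and (6.3) give $|\partial^\gamma P(\theta)|\le C|b-\theta|^{M-m}$. For $\gamma\notin\mathcal I$, the coefficient is bounded and multiplies products of size at most $e^{\langle\gamma\rangle}\le Ce^k$. ∎

*The pilot.* If $p_\theta=p_{\theta'}$, analyticity makes $g_\theta$ and $g_{\theta'}$ proportional on $\mathbb R$. They are then equal, so $\theta=\theta'$. A linear dependence between the first derivatives of $p_\theta$ would give a relation with $|\gamma|\le1$. By Lemma 6.1(a), $(\lambda_{10}+\lambda_{01}z)g$ would be constant, which is impossible. Thus the map from $\theta$ to the distribution function $F_\theta$ of $p_\theta$ is injective and has an injective differential. Compactness gives
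$$\|F_\theta-F_{\theta'}\|_\infty\asymp|\theta-\theta'|\qquad\text{on }\Theta.$$

With probability $1-O(1/n)$, every pilot cube contains at least $\sqrt n/C$ observations. The response distribution in a cube is within $Cn^{-(s\wedge t\wedge1)/(2d)}$ of $F_{\theta(x)}$ for each $x$ in it. An empirical distribution function based on $r$ observations has uniform error above $u$ with probability at most $2e^{-2ru^2}$ (Massart, 1990). Taking $u=n^{-1/8}$, we find $\eta>0$ such that
$$\sup_x|b(x)-\theta(x)|\le n^{-\eta}\tag{6.4}$$
with probability $1-O(1/n)$.

*The bias.* Let $m$ be large enough for both uses of Lemma 6.2, and put $\rho=k_0/\bar s>1$. Choose $M$ and $J$ with
$$\eta(M-m)\ge\max(k_0/d,\,1/2),\qquad \eta\rho^J/\bar s\ge1/d.$$
All fits and all $Z_i$ are bounded by a constant, for every sample. We may therefore discard the events that (6.4) fails or the unit cube is not full, at a cost $O(1/n)$ in mean squared error. Let $E'$ denote expectation given the first sample and the second-sample design.

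Fix a leaf $Q$, with side $\ell_Q\ge n^{-1/d}$. Let $e_r$ be the largest value of $\sup_{x\in Q}\|E'\hat\vartheta(x)-\theta(x)\|$ among its fits of level $r$. Then $e_0\le n^{-\eta/\bar s}$.

The arguments of each $\Psi$ are conditionally independent, and $\Psi$ is affine in each fit. Under $E'$ we may therefore replace those fits by their means. By (6.1), the values interpolated at level $r+1$ have bias at most $C(e_r^{k_0}+\ell_Q^{k_0})$. Interpolation is uniformly bounded and reproduces the Taylor polynomials of $f$ and $\tau$. The two coordinates of the new fit thus have biases at most $C(\ell_Q^s+e_r^{k_0})$ and $C(\ell_Q^t+e_r^{k_0})$. Hence
$$e_{r+1}\le C(\ell_Q+e_r^\rho),\qquad e_J\le C\big(\ell_Q+n^{-\eta\rho^J/\bar s}\big)\le C\ell_Q.$$
A last use of (6.1) gives $|E'Z_i-H(\theta(X_i))|\le C(\ell_Q^k+n^{-1/2})$ for $X_i\in Q$.

*The risk.* Let $n_Q$ count the observations in $Q$, and put $T_n=n^{-1}\sum a(X_i)H(\theta(X_i))$. Distinct leaves are conditionally independent, so
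$$E'(\hat T-T_n)^2\le C\Big(\frac1n+\frac1n\sum_{\text{leaves}}n_Q\ell_Q^{2k}+\frac1{n^2}\sum_{\text{leaves}}n_Q^2\Big).$$

Consider a fixed dyadic cube with $\mu=n\ell_Q^d\ge1$. It has $En_Q^4\le C\mu^4$. If it is a leaf and $\mu\ge2^d$, one of its children is not full. A binomial tail bound therefore gives $P(Q\text{ is a leaf})\le Ce^{-\mu/C}$. There are $n/\mu$ cubes of this size, and $\mu$ runs through a geometric sequence. By the Cauchy–Schwarz inequality,
$$E\sum_{\text{leaves}}n_Q\ell_Q^{2k}\le Cn\sum_\mu(\mu/n)^{2k/d}e^{-\mu/C}\le Cn^{1-2k/d},$$
$$E\sum_{\text{leaves}}n_Q^2\le Cn\sum_\mu\mu e^{-\mu/C}\le Cn.$$
Since $E(T_n-T)^2\le C/n$ and $2k\le d$, we obtain $E(\hat T-T)^2\le Cn^{-2k/d}$. ∎

### 6.4 Proof of Theorem 3.2(ii)

We use the standard two-prior argument. Suppose two priors on $\mathcal P$ give means of $T$ at distance $\delta_n$ and variances $o(\delta_n^2)$. If the induced laws of the sample are within $1/2$ in total variation, then $R_n\ge c_0\delta_n$. Indeed, by Chebyshev's inequality a better estimator would give a test whose two error probabilities sum to less than $1/2$.

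A relation will hide the difference between the priors from single observations. Variation in the design density will hide it from groups of nearby observations.

*Step 1: the relation.* Put $k=\kappa_H$. Choose a relation of order $k$ and an interior point $\theta_0$ of $\Theta$ with $L_\lambda(HS)(\theta_0)\ne0$. Such a point exists by analyticity. Define
$$\Lambda F=L_\lambda(SF)(\theta_0)=\sum_\gamma\alpha_\gamma\frac{\partial^\gamma F(\theta_0)}{\gamma!}.$$
Then $\alpha_{00}=0$, and $\alpha_\gamma=0$ when $\langle\gamma\rangle>k$. Also $\Lambda H\ne0$, while $\Lambda$ annihilates $\theta\mapsto p_\theta$. Choose $M$ with $(M+1)(s\wedge t)\ge2d$. Since $k<d/2$, every nonzero $\alpha_\gamma$ has $|\gamma|\le M$.

*Step 2: prescribed moments.* Let the points $z_l$ enumerate $\{0,\dots,M\}^2$, and write $\operatorname{av}_l$ for the average over $l$. The map
$$(v_l)_l\mapsto(\operatorname{av}_lv_l^\gamma)_{1\le|\gamma|\le M}$$
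has a surjective differential at $(z_l)$. Otherwise the gradient of a nonconstant polynomial of degree at most $M$ would vanish on the grid, which is impossible. Hence there are smooth functions $v_l(m)$, defined for $m=(m_\gamma)$ in a closed ball around zero, such that
$$\operatorname{av}_lv_l(m)^\gamma=\operatorname{av}_lz_l^\gamma+m_\gamma.$$

Fix a closed ball $A\subset(0,1)^d$. Choose smooth $\chi_0,\chi_1$ with values in $[0,1]$ and support in $A$, such that $\chi_1\not\equiv0$ and $\chi_0=1$ on the support of $\chi_1$. Fix an integer $K\ge2$. Divide $[0,1]^d$ into cubes of side $\ell=1/\lceil n^{(1+2/K)/d}\rceil$, and let $u\in[0,1]^d$ be the local coordinate in a cube. For $\sigma\in\{0,1\}$, define
$$\theta_{\sigma,l}(u)=\theta_0+\epsilon_0\chi_0(u)\operatorname{diag}(\ell^s,\ell^t)\,v_l\big(\sigma\chi_1(u)m^*\big),\qquad m^*_\gamma=\epsilon_1\epsilon_0^{-|\gamma|}\alpha_\gamma\ell^{k-\langle\gamma\rangle}.$$

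Take $\epsilon_0$ small, and then $\epsilon_1$ small enough that $m^*$ lies in the ball for all $\ell\le1$. The derivatives of order $r$ in $x$ of the two perturbations are $O(\epsilon_0\ell^{s-r})$ and $O(\epsilon_0\ell^{t-r})$. Every assignment of these patterns to the cubes therefore gives $f$ and $\tau$ satisfying (A3).

By construction, for $1\le|\gamma|\le M$,
$$\operatorname{av}_l\big[(\theta_{1,l}(u)-\theta_0)^\gamma-(\theta_{0,l}(u)-\theta_0)^\gamma\big]=\epsilon_1\ell^k\chi_1(u)\alpha_\gamma.$$
Taylor's formula now gives, uniformly in $u$,
$$\operatorname{av}_l\big[H(\theta_{1,l}(u))-H(\theta_{0,l}(u))\big]=\epsilon_1\ell^k\chi_1(u)\Lambda H+O(\ell^{2d}),\tag{6.5}$$
$$\big\|\operatorname{av}_l\big[p_{\theta_{1,l}(u)}-p_{\theta_{0,l}(u)}\big]\big\|_1=O(\ell^{2d})=O(n^{-2}).\tag{6.6}$$

*Step 3: the priors.* Choose $\chi_2\in C_c^\infty((0,1)^d)$ equal to one on $A$ and orthogonal to all polynomials of degree at most two. The moments can be adjusted on a ball disjoint from $A$.

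Let $w$ be uniform on $K$ distinct positive numbers, so close to one that $1+(w-1)\chi_2$ lies in $[1/2,2]$. The powers $w,\dots,w^K$ are linearly independent on these numbers. Hence there is a function $q$ with $|q|\le1$ and
$$E[q(w)w]>0,\qquad E[q(w)w^r]=0\quad(2\le r\le K).\tag{6.7}$$

Let $e_Q\in\{-1,1\}$ be the sign of $\int_Qa(x)\chi_1(u)\,dx$. Under the prior labelled $\pm$, treat the cubes independently. In $Q$, draw $w$, then draw $\sigma$ with
$$P(\sigma=1\mid w)=\{1\pm e_Qq(w)\}/2,$$
and draw $l$ uniformly and independently. Set $\theta=\theta_{\sigma,l}(u)$ and $\pi=1+(w-1)\chi_2(u)$ on $Q$. Each cube has design probability exactly $\ell^d$.

The patterns differ only on $A$, where $\pi=w$. By (6.5), the prior means of $T$ differ by
$$\epsilon_1\ell^k\,\Lambda H\;E[q(w)w]\sum_Q\Big|\int_Qa(x)\chi_1(u)\,dx\Big|+O(\ell^{2d}).$$
The sum tends to $\int|a|\int\chi_1>0$, so the separation has order $\ell^k$. Each prior variance is $O(\ell^d)$, which is $o(\ell^{2k})$.

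*Step 4: comparison.* The allocation of observations to cubes has a law that does not depend on the parameters. Given that allocation, the cubes are independent under each prior. In a cube containing $r\le K$ observations $(u_i,y_i)$, the two joint densities differ by
$$e_Q\,E\Big[q(w)\prod_{i=1}^r\{1+(w-1)\chi_2(u_i)\}\Big]\cdot\operatorname{av}_l\Big[\prod_{i=1}^rp_{\theta_{1,l}(u_i)}(y_i)-\prod_{i=1}^rp_{\theta_{0,l}(u_i)}(y_i)\Big].$$

If no $u_i$ lies in $A$, the average vanishes. If exactly one does, its $L^1$ norm in the responses is $O(n^{-2})$ by (6.6). If at least two do, the product inside the expectation is a polynomial of degree at most $K$ that is divisible by $w^2$. The expectation then vanishes by (6.7).

At most $n$ cubes are occupied. The probability that some cube holds more than $K$ observations is at most $n^{K+1}\ell^{dK}\le1/n$. The total variation distance is thus $O(1/n)$, and
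$$R_n\ge c_0n^{-(1+2/K)k/d}.$$
Since $K$ is arbitrary, the result follows. ∎

### 6.5 Proof of Theorem 3.2(iii)

Here a fast oscillation of the scale need not be allowed. We adapt the Gaussian moment matching of Wang *et al.* (2008), using the overlapping perturbations and graph argument found in Aronow and Lopatto (2026); see also Shen *et al.* (2020). Truncation requires a tilted mixing law.

By Lemma 6.1(d), $\kappa_H=2s<d/2$, and there is an interior point $\theta_0=(\nu_0,\omega_0)$ with $\mathcal D(HS)(\theta_0)\ne0$. For small $r$, put $\omega_r=(\omega_0^2+r^2)^{1/2}$. Let $V_r$ have density $S(\nu_0+rz,\omega_0)g(z)/S(\nu_0,\omega_r)$. Gaussian convolution gives
$$p_{(\nu_0,\omega_r)}=E\,p_{(\nu_0+rV_r,\omega_0)}.\tag{6.8}$$

Fix a large $M$. There are polynomials $q_r$ of degree less than $M$, smooth in $r$, with
$$q_0(z)=z,\qquad Eq_r(V_0)^j=EV_r^j\quad(1\le j\le M).$$
This follows from the implicit function theorem, because the Jacobian in the coefficients is $(jEV_0^{j-1+i})_{1\le j\le M,\,0\le i<M}$. That is a positive definite Hankel matrix with rescaled rows.

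Choose $\zeta\in C_c^\infty((-1,1)^d)$ whose integer translates have squares summing to one. Let $\xi_m$, $m\in\mathbb Z^d$, be i.i.d. and bounded, with the first $M^2$ standard normal moments. Gaussian quadrature provides such a law. Then
$$W(x)=\sum_m\xi_m\zeta(x/\ell-m)$$
has those moments at every $x$. Fix a smooth $\chi$ with $\int a\chi^2\ne0$, and set $\ell=\epsilon_1n^{-2/(4s+d)}$ and $r(x)=\epsilon_0\ell^s\chi(x)$. Under the uniform design, compare
$$\theta^-(x)=(\nu_0,\omega_{r(x)}),\qquad \theta^+(x)=\big(\nu_0+r(x)q_{r(x)}(W(x)),\ \omega_0\big).$$
Both satisfy (A3) for small $\epsilon_0$ and large $n$, whatever $t$ is.

We have $EV_r=r\,\partial_\nu S(\theta_0)/S(\theta_0)+O(r^2)$ and $EV_r^2=1+O(r)$. Using $\mathcal DS=0$, we get
$$EH(\theta^+(x))-H(\theta^-(x))=\frac{\mathcal D(HS)(\theta_0)}{2\omega_0S(\theta_0)}\,r(x)^2+O(\ell^{3s}).$$
The means of $T$ are therefore separated by order $\ell^{2s}$. Since $W$ has dependence range $2\ell$, the prior variance is $O(\ell^d)=o(\ell^{4s})$.

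Condition on the design, and join points at sup-norm distance at most $2\ell$. Responses in different components of this graph are independent. Since $n\ell^d$ is a negative power of $n$, we can fix $K$ so that the probability of a component with more than $K$ points is $O(n(n\ell^d)^K)=o(1)$.

The degree-$M$ Taylor remainder of $z\mapsto p_{(\nu_0+z,\omega_0)}$ is at most $C|z|^{M+1}$ in $L^1$. This holds for small $z$ by smoothness, and for large $z$ because densities have norm one. By (6.8) and moment matching, a singleton contributes $O(\ell^{s(M+1)})$ to the squared Hellinger distance. This is $O(n^{-2})$ for large $M$.

For a component of size $2\le j\le K$, the product likelihood ratio against $p_{\theta_0}^{\otimes j}$ is twice continuously differentiable in $L^2(p_{\theta_0}^{\otimes j})$ near $\theta_0$, since the truncated normal laws form a regular exponential family. Both $E\theta^\pm(x)-\theta_0$ and $|\theta^\pm(x)-\theta_0|^2$ are $O(\ell^{2s})$. Each component law thus has chi-squared divergence $O(\ell^{4s})$ from $p_{\theta_0}^{\otimes j}$. Their squared Hellinger distance from each other is also $O(\ell^{4s})$.

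The expected number of such components is $O(n^2\ell^d)$. By subadditivity, the squared Hellinger distance between the sample laws is at most
$$Cn^2\ell^{d+4s}+o(1)=C\epsilon_1^{d+4s}+o(1).$$
For small $\epsilon_1$, the two-prior argument gives $R_n\ge c_0\ell^{2s}$. ∎

### 6.6 Proofs of Theorem 3.1 and Corollary 3.4

For Theorem 3.1, take $a=1$, $H(\theta)=\omega$ and $t=d/2$. Lemma 6.1 gives $\kappa_H>d/2$ for non-normal errors. For normal errors, $\mathcal D(\omega S)=-S\ne0$, so $\kappa_H=2s$. Theorem 3.2(i) gives the upper bounds. For the lower bound, take $\chi=1$ in Section 6.5. Both hypotheses then have a constant scale.

For Corollary 3.4, note that $\beta$ is a smooth function of the first two moments of $X$, of $Ef(X)$ and of $E[Xf(X)]$. The same is true of $\beta^*$ in terms of these moments weighted by $1/S$, together with $E[1/S]$. The covariance matrices and the normalizing constant are bounded away from zero over $\mathcal P$. Both maps are therefore Lipschitz on the compact closures of the sets of possible moments. Project the moment estimates onto those closures and substitute them. Theorems 3.2(i) and 3.3 give the upper bounds.

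In Sections 6.4 and 6.5, every design has the first two moments of the uniform law. On these submodels,
$$\beta_1=12\,E[(X_1-1/2)f(X)],$$
where $X_1$ is the first coordinate of $X$. The lower bounds follow with $a(x)=x_1-1/2$ and $H(\theta)=\nu$. ∎

## References

[1] Aronow, P. M. and Lopatto, P. (2026), Nearly-minimax variance estimation under rough random design, arXiv:2607.13170.

[2] Azmoodeh, E., Gasbarra, D. and Gaunt, R. E. (2022), Polynomial Stein operators: a noncommutative algebra perspective, arXiv preprint.

[3] Bonhomme, S., Jochmans, K. and Weidner, M. (2026), A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models, arXiv:2412.10304.

[4] Chen, S., Lu, X., Zhou, X. and Zhou, Y. (2018), Nonparametric identification and estimation of truncated regression models with heteroskedasticity, *Econometric Theory*, 34, 543–573.

[5] Ho, N. and Nguyen, X. (2016), Convergence rates of parameter estimation for some weakly identifiable finite mixtures, *Annals of Statistics*, 44, 2726–2755.

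[6] Koltchinskii, V. and Li, M. (2023), Functional estimation in high-dimensional and infinite-dimensional models, arXiv preprint.

[7] Lewbel, A. and Linton, O. (2002), Nonparametric censored and truncated regression, *Econometrica*, 70, 765–779.

[8] Mackey, L., Syrgkanis, V. and Zadik, I. (2018), Orthogonal machine learning: power and limitations, *Proceedings of the 35th International Conference on Machine Learning*.

[9] Marcinkiewicz, J. (1939), Sur une propriété de la loi de Gauss, *Mathematische Zeitschrift*, 44, 612–618.

[10] Massart, P. (1990), The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Annals of Probability*, 18, 1269–1283.

[11] Park, B. U., Simar, L. and Zelenyuk, V. (2006), Local likelihood estimation of truncated regression and its partial derivatives: theory and application, Discussion Paper 0606, Institut de Statistique, Université Catholique de Louvain.

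[12] Ramshaw, L. (1989), Blossoms are polar forms, *Computer Aided Geometric Design*, 6, 323–358.

[13] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008), Higher order influence functions and minimax estimation of nonlinear functionals, *IMS Collections*, 2, 335–421.

[14] Shen, Y., Gao, C., Witten, D. and Han, F. (2020), Optimal estimation of variance in nonparametric regression with random design, *Annals of Statistics*, 48, 3589–3618.

[15] Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008), Effect of mean on variance function estimation in nonparametric regression, *Annals of Statistics*, 36, 646–664.

[16] Waterman, R. P. and Lindsay, B. G. (1996), Projected score methods for approximating conditional scores, *Biometrika*, 83, 1–13.

[17] Yitzhaki, S. (1996), On using linear regressions in welfare economics, *Journal of Business and Economic Statistics*, 14, 478–486.
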